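# Dependent sources and default reasoning: thresholds for the order of interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benferhat, Saffiotti and Smets treat each default as the report of an almost reliable source, combine the sources by Dempster's rule, and ask for variants that give up independence. We determine how much dependence must be admitted before only the conclusions valid under unrestricted dependence remain. Dependence is measured by its order, the number of sources that may take part in one interaction. For consistent propositional bases with at most $m$ exceptional (non-tolerated) defaults, the order needed in the worst case is exactly $\max\{2,\lceil\log_2(m+1)\rceil\}$ if each source is only required to be reliable on its own. It is exactly $m+1$ if each source must stay reliable whatever happens to the others, a condition that secures property inheritance. If dependence comes only from shared evidence, no finite order suffices, even for $m=1$. For bases of $n$ defaults, the three thresholds are $\log_2 n+O(1)$, between $\Omega(\sqrt n)$ and $O(n^{2/3}\log^2 n)$, and $\Theta(n)$.

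## 1. Introduction

A default rule can be read as the report of a source that is almost never wrong. Benferhat, Saffiotti and Smets (1995, 2000) base their system LCD on this reading. They represent each default by a simple support function, combine these functions by Dempster's rule, and tune the infinitesimal error rates so that the result satisfies every default. LCD handles the standard examples of specificity, inheritance and ambiguity. However, it also counts: in Example 8 of the 1995 paper, two rules for a conclusion defeat one rule against it. The authors trace this to the independence of the sources, and close by proposing to give that assumption up.

This paper asks how far one must go to give it up completely. Models of dependence usually let only a few sources interact at a time. When we allow interactions among $k$ sources, some conclusions of Dempster's rule disappear. We look for the *threshold*: the least $k$ that removes every conclusion that some order of interaction removes. We express it through the number $m$ of exceptional defaults, those which, like "penguins do not fly", cannot be verified without violating another default. There are three natural kinds of dependence, and they give different answers on consistent propositional bases.

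- *Marginal reliability*: each source, taken alone, almost never fails. The threshold is exactly $\max\{2,\lceil\log_2(m+1)\rceil\}$. Inheritance is already lost at order 2.

- *Conditional reliability*: each source almost never fails, whichever other sources have failed. Inheritance holds at every order, and the threshold is exactly $m+1$. At every finite order $k\ge2$, some conclusions appear only when enough rules support the same proposition.

- *Shared evidence*: the sources rely on independent testimonies, each available to at most $k$ of them. No finite $k$ suffices, even with one exceptional default.

The lower bounds apply to every system that selects some of the models of order $k$, whatever its selection principle.

Independent sources of defaults were also studied by Wilson (1990) and Lang (1994). They lead to additive rankings of worlds, as in the work of Goldszmidt et al. (1993) and Kern-Isberner (2001). Our order 1 is skeptical c-inference (Beierle et al., 2018) restricted to positive impacts. Worlds are compared by inclusion of their sets of violated defaults in structural inference (Kern-Isberner and Eichhorn, 2014). The combination of dependent evidence is discussed by Dubois and Prade (1986), Smets (1992) and Denœux (2008). We know of no earlier bounds on the order of dependence in default entailment. Our proofs build on Kahle's (2010) theorem on marginal polytopes and on the one-in-a-box argument of Minsky and Papert (1969).

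Section 2 recalls the notions we need, and section 3 reduces dependent sources to polynomials. Sections 4 and 5 prove the two exact thresholds. Section 6 examines conditional reliability further, including bounds in terms of the size of the base. Section 7 treats shared evidence.

## 2. Background

We use a propositional language with finitely many atoms, and identify a world with the conjunction that describes it. A *base* $\Delta$ is a multiset of $n\ge1$ defaults $d=\alpha_d\to\beta_d$, and copies count as distinct elements. A world $\omega$ *verifies* $d$ if $\omega\models\alpha_d\wedge\beta_d$, and *violates* it if $\omega\models\alpha_d\wedge\neg\beta_d$. We write $V(\omega)$ for the set of defaults violated by $\omega$.

A base *tolerates* $d$ if some world verifies $d$ and violates no member of the base (Pearl, 1990). All our bases are *consistent*: every non-empty sub-base tolerates one of its own members. A default of $\Delta$ is *ordinary* if $\Delta$ tolerates it, and *exceptional* otherwise. At least one default is ordinary.

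### 2.1. A reminder on belief functions

A belief function distributes a unit mass over non-empty sets of worlds. The plausibility $\mathrm{pl}(\gamma)$ is the total mass of the sets containing a model of $\gamma$. Dempster's conditioning gives
$$\mathrm{bel}(\beta\mid\alpha)=1-\mathrm{pl}(\alpha\wedge\neg\beta)/\mathrm{pl}(\alpha).$$

We identify each default with its source. If $F\subseteq\Delta$ is the set of sources that fail, the others tell us that the actual world lies in $\{\omega: V(\omega)\subseteq F\}$. A probability distribution $P$ on $2^\Delta$ therefore induces a belief function with
$$\mathrm{pl}(\gamma)=P\{F: F\supseteq V(\omega)\text{ for some }\omega\models\gamma\}.$$
When the sources fail independently, this is the combination by Dempster's rule on which LCD is built.

### 2.2. A reminder on polynomials

For $S\subseteq\Delta$, let $x_d(S)$ be 1 if $d\in S$ and 0 otherwise. Every real function on $2^\Delta$ is a unique multilinear polynomial in the $x_d$, and so has a degree. We use three standard facts.

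**(F1)** A finite system of homogeneous linear inequalities $a_i(z)>0$, $b_j(z)\ge0$ has no solution iff some non-negative combination of the $a_i$ and $b_j$, with positive weight on some $a_i$, is identically zero. This is Motzkin's theorem (see Schrijver, 1986).

**(F2)** Let $H$ have degree at most $k$, and let $X_0,\dots,X_m$ be disjoint. The average of $H(S)$ over the sets $S\subseteq\bigcup_j X_j$ with $|S\cap X_j|=t_j$ for all $j$ is a polynomial in $t_0,\dots,t_m$ of total degree at most $k$ (Minsky and Papert, 1969).

**(F3)** Suppose that a real polynomial takes values in $[0,h]$ at $0,1,\dots,m$, and has derivative at least $c>0$ somewhere in $[0,m]$. Then its degree is at least $\sqrt{cm/(c+h)}$. This is due to Ehlich and Zeller and to Rivlin and Cheney (see Nisan and Szegedy, 1994).

## 3. Dependent sources

We first define the entailment relations. We then replace limits by cost functions, and isolate the information needed to refute a conclusion.

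**Definition 1.** A *source model* is a sequence $(P_t)$ of strictly positive distributions on $2^\Delta$ with $P_t(\emptyset)\to1$. It *satisfies* $\alpha\to\beta$ if $\alpha\wedge\neg\beta$ is unsatisfiable or $\mathrm{bel}_t(\beta\mid\alpha)\to1$. For $k\ge1$, we consider three kinds of source models of *order* $k$.

- **mar**: each function $\log P_t$ has degree at most $k$.
- **con**: in addition, $P_t(F\cup\{d\})/P_t(F)\to0$ whenever $d\notin F$.
- **sh**: each $P_t$ is generated by independent testimonies, one for each $T\subseteq\Delta$ with $1\le|T|\le k$. Testimony $T$ fails with probability $\varepsilon_{T,t}\in(0,1]$, where $\varepsilon_{\{d\},t}<1$ and $\varepsilon_{\{d\},t}\to0$. Source $d$ fails iff all the testimonies with $d\in T$ fail.

The degree condition covers positive Markov networks with cliques of size at most $k$, and positive Bayesian networks with fewer than $k$ parents per node. The third kind follows Smets' (1992) view that non-distinct pieces of evidence have a component in common.

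For each kind $\mathsf{x}$ we put

**(E)** $\ \alpha\vdash^{\mathsf x}_k\beta$ iff every source model of kind $\mathsf x$ and order $k$ that satisfies $\Delta$ also satisfies $\alpha\to\beta$.

We write $k=\infty$ when the order is unrestricted. The relations shrink as $k$ grows. For $k=1$ all three kinds consist of independent sources, and we simply write $\vdash_1$. LCD retains only some independent models, so it contains all these relations.

**Definition 2.** The *threshold* $K_{\mathsf x}(m)$ is the least $k\ge 1$ such that $\vdash^{\mathsf x}_k$ and $\vdash^{\mathsf x}_\infty$ coincide for every base with at most $m$ exceptional defaults, over any finite language. It is $\infty$ if there is no such integer. We define $K^*_{\mathsf x}(n)$ in the same way for bases with at most $n$ defaults.

**Definition 3.** A *cost function* is a map $H:2^\Delta\to\mathbb R$ with $H(\emptyset)=0<H(S)$ for $S\ne\emptyset$. The class $\mathrm{mar}_k$ consists of the cost functions of degree at most $k$, and $\mathrm{con}_k$ of those that are also strictly increasing under inclusion. The class $\mathrm{sh}_k$ consists of the functions
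$$H(S)=\sum_{|T|\le k,\ T\cap S\neq\emptyset}w_T,\qquad w_T\ge0,\quad w_{\{d\}}>0.$$
Let $\kappa_H(\gamma)=\min\{H(F):F\supseteq V(\omega)\text{ for some }\omega\models\gamma\}$, with $\min\emptyset=\infty$. We say that $H$ *accepts* $\alpha\to\beta$ if $\alpha\wedge\neg\beta$ is unsatisfiable or $\kappa_H(\alpha\wedge\beta)<\kappa_H(\alpha\wedge\neg\beta)$. A *countermodel* to $\alpha\to\beta$ is a cost function that accepts $\Delta$ but not $\alpha\to\beta$.

Note that $\mathrm{sh}_k\subseteq\mathrm{con}_k\subseteq\mathrm{mar}_k$, and that every cost function accepts the ordinary defaults. For a given query $\alpha\to\beta$, we denote by $\mathcal Q$ the upward closed family of the sets that contain $V(\omega)$ for some $\omega\models\alpha\wedge\beta$.

**Lemma 1.** $\alpha\vdash^{\mathsf x}_k\beta$ iff the class $\mathsf x_k$ contains no countermodel to $\alpha\to\beta$.

*Proof.* Given a source model, let $H_t(F)=-\log(P_t(F)/P_t(\emptyset))$ for the first two kinds. For the third, let $H_t$ have the weights $w_T=-\log\varepsilon_{T,t}$, so that all the sources in $F$ fail with probability $e^{-H_t(F)}$. Define $\kappa_t$ from $H_t$ by the formula for $\kappa_H$. In all cases
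$$P_t(\emptyset)\,e^{-\kappa_t(\gamma)}\le\mathrm{pl}_t(\gamma)\le2^ne^{-\kappa_t(\gamma)}.$$
So a rule $\gamma\to\delta$ that can be violated is satisfied iff $\kappa_t(\gamma\wedge\neg\delta)-\kappa_t(\gamma\wedge\delta)\to\infty$. If $H\in\mathsf x_k$ is a countermodel, the source model with $H_t=tH$ therefore refutes the entailment.

Conversely, take a source model that satisfies $\Delta$ but not $\alpha\to\beta$. Pass to a subsequence on which $\kappa_t(\alpha\wedge\neg\beta)-\kappa_t(\alpha\wedge\beta)$ is bounded above, $\kappa_t(\alpha\wedge\neg\beta)$ is attained at a fixed set $F_0$, and each $\kappa_t(\alpha_d\wedge\beta_d)$ is attained at a fixed set $F_d$. Consider the following homogeneous linear conditions on the coefficients, or weights, of $H$:

- the inequalities that define $\mathsf x_k$;
- $H(F)-H(F_d)>0$ whenever $F\supseteq V(\omega)$ for some $\omega$ violating $d$;
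- $H(F)-H(F_0)\ge0$ for $F\in\mathcal Q$.

Along $H_t$, the forms in the strict inequalities tend to $+\infty$, and the others are bounded below. Hence no combination as in (F1) vanishes, and the system has a solution. Any solution is a countermodel. ∎

**Definition 4.** A *certificate* against $\alpha\to\beta$ consists of a numbering $1,\dots,m$ of the exceptional defaults, sets $A_j=V(\omega_j)$ where $\omega_j$ verifies default $j$, and a set $B=V(\omega_0)$ where $\omega_0\models\alpha\wedge\neg\beta$. Let $r$ be the largest number of an exceptional default in $B$, or $0$ if there is none. We require that:

(i) $A_j$ contains no exceptional default $i\ge j$;

(ii) none of $A_1,\dots,A_r$ is in $\mathcal Q$, and $\emptyset\notin\mathcal Q$ unless $B=\emptyset$.

The certificate is *strict* if no proper subset of $B$ is in $\mathcal Q$.

**Lemma 2.** If there is a countermodel, there is a certificate. If there is a strictly increasing countermodel, there is a strict certificate.

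*Proof.* Replace the countermodel $H$ by $f(S)=\min_{F\supseteq S}H(F)$. This is a non-decreasing cost function with the same $\kappa$. Choose the $A_j$ and $B$ so as to minimize $f$, and number the exceptional defaults by non-decreasing $f(A_j)$.

If $i\in A_j$, then $\omega_j$ violates $i$, so $f(A_i)<f(A_j)$. This gives (i). Likewise $f(A_j)\le f(A_r)<f(B)$ for $j\le r$. Since $f\ge f(B)$ on $\mathcal Q$, we get (ii). If $H$ is strictly increasing, then $f=H$, and the proper subsets of $B$ also lie outside $\mathcal Q$. ∎

**Lemma 3.** Fix a certificate. The class $\mathsf x_k$ contains a countermodel if some $H\in\mathsf x_k$ satisfies

**(a)** $H(A_j)<H(S)$ whenever $j\le r$ and $j\in S$;

**(b)** $H(B)\le H(S)$ for all $S\in\mathcal Q$.

Write $D_1,\dots,D_N$ for the list $A_1,\dots,A_r,B$. If the certificate is strict, both conditions follow from

**(c)** $H(D_j)<H(S)$ whenever $j\le N$ and $S$ is contained in none of $D_1,\dots,D_j$.

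*Proof.* For $j=r+1,\dots,m$ in turn, add $c_jx_j$ to $H$, with $c_j$ larger than the current value of $H(A_j)$. This keeps $H$ in its class and changes none of $H(B),H(A_1),\dots,H(A_j)$. In the end (a) holds for all $j\le m$, so $H$ accepts $\Delta$. By (b), it does not accept the query.

For the last claim, a set containing default $j\le r$ lies in none of $D_1,\dots,D_j$, by (i). A member of $\mathcal Q$ other than $B$ lies in none of $D_1,\dots,D_N$, by (ii) and strictness. ∎

Given a certificate, let $L$ be the additive cost function in which each ordinary default weighs $1$ and the exceptional default $j$ weighs $(n+1)^j$. By (i), $L(A_j)\le n(n+1)^{j-1}$, so $L$ satisfies (a). Interactions are needed only to obtain (b) as well.

## 4. Entailment based on marginal reliability

Marginal reliability lets one failure bring others with it. Inheritance can then be blocked.

**Example 1.** Let $\Delta=\{\top\to a,\top\to b\}$. Every additive cost function accepts $\neg a\to b$, but $x_1+x_2-x_1x_2$ is a countermodel. Hence $K_{\rm mar}(0)\ge2$. ∎

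To bound the threshold from above, we study the linear relations among the values of low-degree polynomials. Write $\langle\nu,\pi\rangle=\sum_S\nu(S)\pi(S)$. Call $\nu:2^\Delta\to\mathbb R$ *$k$-null* if $\langle\nu,\pi\rangle=0$ for all $\pi$ of degree at most $k$. Multiplying a $k$-null function by a polynomial of degree one gives a $(k-1)$-null function. Among the variables that are not constant on the support of $\nu$, call two *equivalent* if they are equal on the support, or complementary on it.

Part a) of the next lemma is due to Kahle (2010). Part b) parallels the structure of the smallest trades in design theory (Hwang, 1986).

**Lemma 4.** Let $\nu\ne0$ be $k$-null.

a) $\nu$ is negative at $2^k$ points or more.

b) Suppose $k\ge2$ and there are exactly $2^k$ negative points. Then there are exactly $k+1$ equivalence classes. Representatives $y_0,\dots,y_k$ map the support bijectively onto $\{0,1\}^{k+1}$. Every $k$-null function that vanishes outside this support is a multiple of $(-1)^{y_0+\dots+y_k}$ on it.

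*Proof.* a) For $k=0$, the values sum to zero. For $k\ge1$, the support has at least two points, so some variable $x$ is not constant on it. Apply induction to $x\nu$ and $(1-x)\nu$.

b) Let there be $c$ classes. Their representatives determine a point of the support, so we may view functions on the support as functions on $\{0,1\}^c$, extended by zero. On that cube the only $k$-null function is zero if $c\le k$. If $c=k+1$, the $k$-null functions are the multiples of parity. It thus suffices to show $c\le k+1$.

By the proof of a), every non-constant variable splits the negative points into equal halves. Suppose that $x$ and $y$ induce the same bipartition. Then $(x-y)^2$ or $(x+y-1)^2$ is a non-negative quadratic vanishing at all negative points. Since $\nu$ is 2-null, it vanishes on the whole support, so $x$ and $y$ are equivalent. Inequivalent variables therefore induce different bipartitions into halves, and take all four pairs of values on the negative points.

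Four points have three such bipartitions, which settles $k=2$. For $k\ge3$, pick a representative $y$. The induction hypothesis applies to $\nu_0=(1-y)\nu$ and to $\nu_1=y\nu$. The other $c-1$ representatives are non-constant on both supports.

If $c-1>k$, two of them, $y'$ and $y''$, are equivalent for $\nu_0$. So $\pi=y'-y''$ or $\pi=y'+y''-1$ vanishes on the support of $\nu_0$. Then $\pi\nu_1=\pi\nu$ is $(k-1)$-null, hence a multiple of $\nu_1$, and $\pi$ is constant on the support of $\nu_1$. The constant $0$ would make $y'$ and $y''$ equivalent for $\nu$. The constants $\pm1$ would make $y'$ constant on the support of $\nu_1$. Both are impossible. ∎

**Lemma 5.** Let $k\ge2$, and let $\Delta$ have at most $2^k-1$ exceptional defaults. If there is a certificate, then $\mathrm{mar}_k$ contains a countermodel.

*Proof.* If $B=\emptyset$, apply Lemma 3 to $L$. Assume $B\ne\emptyset$, and let $\mathcal A=\{\emptyset,A_1,\dots,A_r\}$. This family is disjoint from $\mathcal Q\cup\{B\}$. Consider the system formed by (a), (b) and the inequalities $H(\emptyset)<H(S)$ for $S\neq\emptyset$. Given a solution of degree at most $k$, we can subtract $H(\emptyset)$ and apply Lemma 3.

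Suppose there is no such solution. By (F1), there is a $k$-null function of the form
$$\nu=\sum\lambda_{A,S}(\mathbf 1_S-\mathbf 1_A).$$
Here $\mathbf 1_S$ is the indicator of the point $S$, and the sum ranges over the inequalities $H(A)<H(S)$ or $H(A)\le H(S)$ of the system. The weights are non-negative, and one belonging to a strict inequality is positive. Consequently $\langle\nu,J\rangle>0$ for every solution $J$ of the system, of any degree.

Solutions can be built as follows. Take a family $\mathcal N\supseteq\mathcal A$ and a constant $c>\max_{\mathcal A}L$. Let $J$ equal $L$ on $\mathcal N$ and $c$ elsewhere. Then $J$ satisfies the strict inequalities, and it is a solution provided that it equals $c$ on $\mathcal Q\cup\{B\}$. Taking $\mathcal N=\mathcal A$ shows that $\nu\ne0$.

The negative points of $\nu$ lie in $\mathcal A\cup\{B\}$. There are at least four, so $r\ge2$. Default $r$ belongs to $B$ and to no member of $\mathcal A$. The $(k-1)$-null function $x_r\nu$ thus has at most one negative point, and is zero by Lemma 4a. Hence $B$ is outside the support of $\nu$. Since $|\mathcal A|\le r+1\le2^k$, the negative points are exactly the members of $\mathcal A$, and there are $2^k$ of them.

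Now apply Lemma 4b. As $\emptyset$ is in the support, the constant variables are zero there, and no two variables are complementary. So the support consists of all the unions of some of $k+1$ disjoint non-empty blocks. The negative points are the unions of an even number of blocks.

Let $U$ be the union of all the blocks. Every other point of the support is contained in a negative point, and so is not in $\mathcal Q$. If $U$ is negative, it is not in $\mathcal Q$ either. Take for $\mathcal N$ the support of $\nu$, with $c=L(U)$ if $U$ is positive and $c=L(U)+1$ otherwise. The resulting $J$ is a solution. But $\langle\nu,J\rangle=\langle\nu,L\rangle=0$, a contradiction. ∎

One more exceptional default is enough to defeat order $k$.

**Example 2.** Let $k\ge1$. For $0\le i\le k$ and $b\in\{0,1\}$, take an atom $a_{i,b}$ and the default $\top\to a_{i,b}$, named $(i,b)$. For $u\in\{0,1\}^{k+1}$, let $S_u=\{(i,u_i):0\le i\le k\}$. For each $u$ of even parity, take an atom $c_u$ and the default
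$$e_u:\quad c_u\to\bigwedge_i\neg a_{i,u_i}.$$
This base is consistent and has $2^k+2k+2$ defaults. The $2^k$ defaults $e_u$ are the exceptional ones.

Let $\omega_0$ make all atoms true; it violates exactly the $e_u$. Let $\beta$ hold in those worlds whose violation set contains some $S_u$, but is not equal to any $S_u$ with $u$ even. Put $\alpha=\beta\vee\omega_0$. The sets $S_u$ for even $u$, with $B=V(\omega_0)$, form a certificate. By Lemmas 5 and 1, $\alpha\nvdash^{\rm mar}_\infty\beta$.

Suppose that $H\in\mathrm{mar}_k$ is a countermodel, and let $\theta=\kappa_H(\omega_0)$. Then $H\ge\theta$ on $\mathcal Q$. Consider the worlds in which the false atoms $a_{i,b}$ are exactly those of $S_u$, and at most one $c_v$ is true. They show that $\mathcal Q$ contains $S_u$ for odd $u$, and $S_u\cup\{e_v\}$ for distinct even $u,v$.

For even $u$, let $F$ attain the value of $\kappa_H$ on the worlds verifying $e_u$. Then $F\supseteq S_u$. Also $H(F)<\theta$, because $\omega_0$ violates $e_u$. So $F\notin\mathcal Q$, and $F$ contains no further $(i,b)$ and no $e_v$ with $v\ne u$. Nor does it contain $e_u$, since $\{e_u\}$ is the violation set of a world and $H$ accepts $e_u$. Thus $F=S_u$.

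We have shown that $H(S_u)<\theta$ for even $u$ and $H(S_u)\ge\theta$ for odd $u$. But $u\mapsto H(S_u)$ has degree at most $k$ in $k+1$ variables, so its sums over the even and the odd points are equal. This contradiction proves $\alpha\vdash^{\rm mar}_k\beta$. ∎

**Theorem 1.** $K_{\rm mar}(m)=\max\{2,\lceil\log_2(m+1)\rceil\}$ for all $m\ge0$. Moreover, $K^*_{\rm mar}(n)=\log_2n+O(1)$.

*Proof.* Lemmas 1, 2 and 5 give the upper bounds. Example 1 gives $K_{\rm mar}(m)\ge2$. Example 2 gives $K_{\rm mar}(m)>k$ when $m\ge2^k$, and $K^*_{\rm mar}(n)>k$ when $n\ge2^k+2k+2$. ∎

## 5. Entailment based on conditional reliability

Under conditional reliability, every additional failure has a cost. A countermodel that makes a set cheap must now make all its subsets cheap, and this raises the threshold exponentially.

**Lemma 6.** Let $\Delta$ have $m$ exceptional defaults. If there is a strict certificate, then $\mathrm{con}_{m+1}$ contains a countermodel.

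*Proof.* Let $R(S)=|S\setminus B|\prod_{j\le r}|S\setminus A_j|$. This function is non-decreasing and has degree at most $m+1$. It vanishes at $\emptyset,A_1,\dots,A_r,B$, and is at least $1$ on $\mathcal Q\setminus\{B\}$. Hence $H=L+L(B)R$ is a strictly increasing cost function that satisfies (a) and (b). ∎

All our remaining lower bounds come from one family of bases. It extends the example in which Quakers and ecologists both tend to be pacifists.

**Example 3.** Let $m,s\ge1$, and let $X$ be a set of atoms divided into groups $X_0,\dots,X_m$ of size $s$. Take further atoms $p,c_1,\dots,c_m$. The base $\Delta_{m,s}$ consists of
$$q\to p\quad(q\in X),\qquad\qquad e_j:\ c_j\to\neg p\wedge\bigwedge_{q\in X\setminus X_j}q\quad(1\le j\le m).$$
We identify $q\to p$ with $q$. The base is consistent, and its exceptional defaults form the set $E=\{e_1,\dots,e_m\}$.

Let $\omega_0$ be the world whose true atoms are the $c_j$ and the members of $X\setminus X_0$. The query is given by
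$$\beta=\neg p\wedge\bigwedge_{j=1}^m\neg c_j\wedge\bigwedge_{j=0}^m\ \bigvee_{q\in X_j}q,\qquad\alpha=\beta\vee\omega_0.$$
Here $\mathcal Q$ consists of the sets that meet every group. The sets $A_j=X\setminus X_j$ and $B=V(\omega_0)=(X\setminus X_0)\cup E$ each miss a group, so they form a strict certificate. By Lemmas 6 and 1, $\alpha\nvdash^{\rm con}_\infty\beta$.

Let $H$ be any strictly increasing countermodel, and put $\theta=H(B)$. Every world verifying $e_j$ violates all of $X\setminus X_j$. The world in which only $p$ and $c_j$ are true violates $e_j$ alone. Therefore
$$H(X\setminus X_j)<H(\{e_j\})\le H(E)<\theta\qquad(1\le j\le m).\tag{1}$$
Also $H(X\setminus X_0)<\theta$, and $H\ge\theta$ on $\mathcal Q$. So, for $S\subseteq X$,
$$H(S)\ge\theta\iff S\text{ meets every group.}\tag{2}$$
∎

The next proof is Minsky and Papert's one-in-a-box argument, applied to (2).

**Lemma 7.** If $s\ge(2m+1)^2$, every strictly increasing countermodel in Example 3 has degree at least $m+1$.

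*Proof.* Let $H$ have degree $k$. Average $H-\theta$ as in (F2), and substitute $t_j=(t-2j-1)^2$. We obtain a polynomial in $t$ of degree at most $2k$. For $t=0,\dots,2m+2$, every $t_j$ lies between $0$ and $s$, and some $t_j$ is zero iff $t$ is odd. By (2), the polynomial is negative at the odd points and non-negative at the even ones. After adding a small positive constant, it changes sign $2m+2$ times. Hence $2k\ge2m+2$. ∎

**Theorem 2.** $K_{\rm con}(m)=m+1$ for all $m\ge0$. Moreover, $\alpha\vdash^{\rm con}_\infty\beta$ iff there is no strict certificate against $\alpha\to\beta$.

*Proof.* Lemmas 1, 2 and 6 give the characterization and the upper bound. The lower bound is trivial for $m=0$, and follows from Example 3 and Lemma 7 for $m\ge1$. ∎

## 6. Analysis of conditional reliability

### 6.1. Patterns of reasoning

Several of the properties sought for LCD do not need independence.

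**Proposition 1.** For $1\le k\le\infty$:

a) $\vdash^{\rm con}_k$ contains $\Delta$ and satisfies system **P** of Kraus et al. (1990).

b) $\alpha\vdash^{\rm con}_k\beta$ holds if, for each $\omega\models\alpha\wedge\neg\beta$, some $\omega'\models\alpha\wedge\beta$ has $V(\omega')\subsetneq V(\omega)$.

c) Duplicating a default does not change $\vdash^{\rm con}_k$.

*Proof.* By Lemma 1, the relation is an intersection of ranked consequence relations containing $\Delta$, which gives a). Part b) holds because the cost functions are strictly increasing. For c), let $d'$ be a copy of $d$. We remove it by substituting $x_d$ for $x_{d'}$, and introduce it by substituting $(x_d+x_{d'})/2$ for $x_d$ in the multilinear form of $H$. Both operations preserve the degree bound, strict monotonicity and $\kappa_H$. ∎

**Example 4.** Let $\Delta=\{b\to f,\ p\to\neg f,\ p\to b,\ b\to l\}$, about birds, flying, penguins and legs. By Proposition 1b, $p\wedge b\vdash^{\rm con}_\infty l$. The Cut rule then gives $p\vdash^{\rm con}_\infty l$, so penguins inherit legs at every order.

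Dependence has a price, however. An additive cost function accepting $\Delta$ must weigh the second default more than the first, so $p\wedge b\wedge\neg l\vdash_1\neg f$. This conclusion about legless penguins is lost at order 2, where $x_1+2x_2+2x_3+x_4+x_1x_4$ is a countermodel. ∎

The simplest form of counting disappears already at order 1. In Example 8 of Benferhat et al. (1995), the weights $1,1,2$ balance the two rules against the single one. Yet no finite order $k\ge 2$ removes the sensitivity to the number of rules. In Example 3, the parameter $s$ controls how many rules support $p$, and it decides the verdict.

**Theorem 3.** Let $k\ge2$, and consider $\Delta_{k,s}$ with the query of Example 3. Then $\alpha\vdash^{\rm con}_k\beta$ fails for $s=1$ and holds for all $s\ge(2k+1)^2$. In contrast, $\alpha\vdash^{\rm con}_\infty\beta$ fails for every $s$.

*Proof.* Example 3 and Lemma 7 give the last two claims. For $s=1$, let
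$$H(S)=|\{j\ge1:A_j\subseteq S\}|+\tfrac32\min\{1,|S\cap E|\}+\frac{|S|}{4k}.$$
Since $|A_j|=|E|=k$, this function is in $\mathrm{con}_k$. We have $H(A_j)=5/4<3/2$ and $H(B)=2\le H(X)$. Every member of $\mathcal Q$ contains $X$, so (a) and (b) hold. ∎

### 6.2. The size of the base

Lemma 7 uses on the order of $m^3$ defaults. In terms of $n$, a different choice of parameters gives a better bound.

**Lemma 8.** For $s=1$, every strictly increasing countermodel in Example 3 has degree at least $\sqrt{m/3}$.

*Proof.* Write $X_j=\{q_j\}$ and $h=H(X)\ge\theta$. Let $u(t)$ be the average of $H(\{q_0\}\cup S)$ over the $t$-element subsets $S$ of $\{q_1,\dots,q_m\}$. Let $v(t)$ be the average of $H$ over the $t$-element subsets of $E$. By (F2), both are polynomials of degree at most that of $H$. Both take values in $[0,h]$ at $0,\dots,m$.

We have $u(m)=h$ and $v(0)=0$, and averaging (1) gives $u(m-1)<v(1)$. So $u(m)-u(m-1)$ or $v(1)-v(0)$ exceeds $h/2$. The mean value theorem and (F3), with $c=h/2$, finish the proof. ∎

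In the other direction, interactions among a vanishing fraction of the sources always suffice. We construct the required polynomials from quantum query algorithms on $n$ input bits, using three published results.

- A formula with $G$ AND and OR gates of unbounded fan-in, in which inputs may be negated and repeated, can be evaluated with bounded error using $O(\sqrt n\,G^{1/4})$ queries (Childs et al., 2012, Theorem 2).
- A disjunction of inputs can be evaluated with error at most $\tau\le1/3$ using $O(\sqrt{n\log(1/\tau)})$ queries (Buhrman et al., 1999).
- The acceptance probability of an algorithm making $T$ queries is a polynomial of degree at most $2T$ (Beals et al., 2001).

The idea of approximating a long priority list block by block comes from Klivans and Servedio (2006). We use overlapping blocks, so as to get all the comparisons in (c) from a single monotone polynomial.

**Lemma 9.** Let $\Delta$ have $n\ge2$ defaults, $m$ of them exceptional. If there is a strict certificate, then there is a strictly increasing countermodel of degree $O(\sqrt n\,(m+1)^{1/6}\log^2n)$.

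*Proof.* Take $D_1,\dots,D_N$ as in Lemma 3, so that $N\le m+1\le n$. Put
$$G=\lceil N^{2/3}\rceil,\qquad\lambda=(4G)^{-1/G},\qquad\sigma=\frac1{16Gn},\qquad\tau=\frac{\lambda^N}{32Gn}.$$
Since $1-\lambda\ge1-e^{-1/G}\ge1/(2G)$, we have
$$\sum_{i\ge0}\lambda^i\le2G,\qquad\sum_{i\ge G}\lambda^i\le\tfrac12.\tag{3}$$
For $1\le i\le N+G-1$, call $S$ *$i$-covered* if $S\subseteq D_j$ for some $j\in\{1,\dots,N\}$ with $i-G<j\le i$.

*Step 1: approximating a block.* We construct a polynomial $\pi_i$ with values in $[0,1]$ that is at least $1-\sigma$ on the $i$-covered sets and at most $\tau$ on the others.

For a set $W$ of at most $G$ indices, the statement "$S\subseteq D_j$ for some $j\in W$" is a formula with at most $G+1$ gates. Run a binary search over the indices of the block, repeating each test $O(\log n)$ times and taking the majority. The search returns an index $j$ of the block. If $S$ is $i$-covered, then $S\subseteq D_j$ with probability at least $1-\sigma/2$. Now test $S\subseteq D_j$ with error at most $\tau\le\sigma/2$, and accept iff this test succeeds.

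Let $\pi_i$ be the acceptance probability. It has the required values. As $\log(1/\tau)=O(N^{1/3}\log n)$, its degree is
$$O\big(\sqrt n\,G^{1/4}\log^2n+\sqrt{n\log(1/\tau)}\big)=O(\sqrt n\,N^{1/6}\log^2n).$$

*Step 2: monotonicity.* Let $\rho_i(S)=\pi_i(S)(1-\sigma|S|)$, and define
$$g(S)=\sum_{i=1}^{N+G-1}\lambda^i\rho_i(S)-3G\tau|S|.$$
Let $S'$ be $S$ with one default added. If $S$ is $i$-covered, then $\rho_i(S)\ge1-\sigma|S'|\ge\rho_i(S')$. Otherwise $S'$ is not $i$-covered either, and both values lie in $[0,\tau]$. By (3), $g(S')-g(S)\le2G\tau-3G\tau<0$. So $H=g(\emptyset)-g$ is a strictly increasing cost function.

*Step 3: condition (c).* The set $D_j$ is $i$-covered for $j\le i<j+G$, and for these $i$ we have $\rho_i(D_j)\ge1-2\sigma n=1-1/(8G)$. Hence
$$g(D_j)\ge\sum_{i=j}^{j+G-1}\lambda^i-\frac{\lambda^j}8-3G\tau n.$$
A set $S$ contained in none of $D_1,\dots,D_j$ is not $i$-covered for any $i\le j$. By (3),
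$$g(S)\le2G\tau+\sum_{i=j+1}^{j+G-1}\lambda^i+\frac{\lambda^j}2.$$
Thus $g(D_j)-g(S)\ge\frac38\lambda^j-\frac5{32}\lambda^N>0$. So $H$ satisfies (c), and Lemma 3 applies. ∎

**Theorem 4.** For $n\ge3$, we have $K^*_{\rm con}(n)\ge\sqrt{(n-2)/6}$ and $K^*_{\rm con}(n)=O(n^{2/3}\log^2n)$.

*Proof.* The base $\Delta_{m,1}$ has $2m+1$ defaults, so Lemma 8 with $m=\lfloor(n-1)/2\rfloor$ gives the lower bound. Lemmas 1, 2 and 9 give the upper bound. ∎

## 7. A special case: shared evidence

The variant closest to LCD keeps Dempster's rule, but applies it to the testimonies behind the sources. Each testimony supports the conjunction of the material forms of at most $k$ defaults. With no bound on $k$, this variant reaches the same limit as conditional reliability. The next lemma, which shows this, is in the spirit of the representation of qualitative orders by belief functions (Wong et al., 1991).

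**Lemma 10.** The relations $\vdash^{\rm sh}_\infty$ and $\vdash^{\rm con}_\infty$ coincide.

*Proof.* We have $\mathrm{sh}_n\subseteq\mathrm{con}_n$. By Lemmas 1 and 2, it remains to turn a strict certificate into a countermodel in $\mathrm{sh}_n$. Let
$$H(S)=\sum_{i:\ S\not\subseteq D_i}2^{-i}+\frac{2^{-N}|S|}{n+1}.$$
Since $S\not\subseteq D_i$ means that $S$ meets $\Delta\setminus D_i$, this function is in $\mathrm{sh}_n$. If $S$ lies in none of $D_1,\dots,D_j$, then $H(S)\ge1-2^{-j}$. On the other hand,
$$H(D_j)<(1-2^{-N}-2^{-j})+2^{-N}=1-2^{-j}.$$
So (c) holds. ∎

**Theorem 5.** $K_{\rm sh}(m)=\infty$ for all $m\ge1$. For $n\ge3$, we have $(n-2)/4<K^*_{\rm sh}(n)\le n$.

*Proof.* Consider $\Delta_{1,s}$, which has $2s+1$ defaults, one of them exceptional. By Example 3 and Lemma 10, $\alpha\nvdash^{\rm sh}_\infty\beta$. Let $H\in\mathrm{sh}_k$ be a countermodel. For $j=0,1$, equation (2) gives
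$$\sum_{q\in X_j}H(\{q\})=\sum_Tw_T|T\cap X_j|\le kH(X_j)<k\theta.$$
So there are $q\in X_0$ and $q'\in X_1$ that each cost less than $k\theta/s$. Using (2) again,
$$\theta\le H(\{q,q'\})\le H(\{q\})+H(\{q'\})<2k\theta/s.$$
Hence $k>s/2$. Letting $s$ grow proves the first claim, and $s=\lfloor(n-1)/2\rfloor$ gives the lower bound in the second. The upper bound holds because order $n$ is no restriction. ∎

## 8. Conclusions

We have measured how much dependence is needed to remove all the effects of independence from default reasoning with belief functions. In the number of exceptional defaults, the threshold is logarithmic under marginal reliability, linear under conditional reliability, and infinite under shared evidence. No variant of bounded order, of any of these three kinds, draws only the conclusions that hold under unrestricted dependence of its kind. The last two kinds have the same limit. It satisfies system **P**, keeps inheritance in the sense of Proposition 1b, ignores duplicates, and is characterized by set inclusions alone.

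Two questions remain. We have not determined the growth of $K^*_{\rm con}(n)$, whose exponent lies between $1/2$ and $2/3$. Also, Example 4 shows that pairwise dependence already removes some reasonable conclusions. It would be useful to find a least-commitment principle for dependent sources that recovers them. By Theorem 3, if such a principle selects only conditionally reliable models of bounded order, it must also accept conclusions that unrestricted dependence does not support.
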